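# Matroid representation beyond clique complexes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kashiwabara, Okamoto and Uno characterized the clique complexes that are intersections of $k$ matroids in terms of $k$ partitions of the vertex set. We study how far their theorem extends. For an independence system without loops, we give a condition on pairs of circuits which holds if and only if every matroid containing the system can be replaced by a partition matroid with capacities, without losing a circuit of the system. This extends the characterization to a class that properly contains the clique complexes and allows arbitrarily large circuits. We then show that every independence system on $n$ elements is the intersection of $\binom{n-1}{\lfloor (n-1)/2\rfloor}$ matroids, which matches a lower bound of Imolay. Finally, for every fixed $k\ge2$, we prove that it is NEXP-complete to decide whether a system given by its circuits is the intersection of $k$ matroids, even if all circuits have size two or three. Thus, unconditionally, no characterization with efficiently checkable certificates exists for all such systems.

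**Keywords:** Clique complex, Division ring, Independence system, Matroid intersection, NEXP-completeness, Partition matroid

## 1 Introduction

The feasible solutions of a packing problem usually form an independence system, that is, a family of sets closed under taking subsets. Any such system $\mathcal I$ is an intersection of matroids, and we write $\mu(\mathcal I)$ for the least number needed. This number bounds the approximation ratio of the greedy algorithm [8, 10]. One would therefore like to characterize the systems with $\mu(\mathcal I)\le k$.

Fekete, Firla & Spille [5] did so for the matchings of a graph. Kashiwabara, Okamoto & Uno [9] treated all clique complexes, which are the systems whose circuits have size two. Their main theorem [9, Theorem 3.3] says that the clique complex of $G$ is the intersection of $k$ matroids exactly when there are $k$ partitions of $V(G)$ into stable sets such that each non-edge lies in a class of one of them. They deduced that the recognition problem is in NP, and that the maximum of $\mu$ over clique complexes on $n\ge2$ vertices is $n-1$. Their theorem identifies $\mu$ with the equivalence number of $\overline G$, so recognition is NP-complete for $k=3$ (see Esperet, Gimbel & King [4]). For $k=2$ it takes polynomial time [9].

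Less is known about larger circuits. Let $\kappa(n)$ be the maximum of $\mu$ over all independence systems on $n$ elements. Imolay [7], as quoted by Aharoni, Berger, Guo & Kotlar [1, Theorem 1.4], proved that
$$\binom{n-1}{\lfloor (n-1)/2\rfloor}\le\kappa(n)\le\binom{n}{\lfloor n/2\rfloor}.$$
These bounds differ by a factor of about two.

We take up the characterization, the extremal problem and the recognition problem in this general setting. Theorem 3.1 extends the main theorem of [9] to every loopless system satisfying a condition on pairs of circuits, called Condition U. It also shows that this condition is necessary and sufficient for replacing matroids one at a time by partition matroids with capacities. Theorem 4.1 determines $\kappa(n)$ for every $n$.

Theorem 5.1, which takes most of the work, shows that some restriction on the system is unavoidable. Once circuits of size three are allowed, recognizing intersections of $k$ matroids is NEXP-complete for each fixed $k\ge2$. In particular, for two matroids the complexity jumps from P to NEXP-complete when the bound on the circuit size goes from two to three.

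Section 2 fixes terminology. Section 3 contains the extended characterization, Section 4 the extremal result, and Section 5 the hardness proof. Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Independence systems and matroids

We refer to Oxley [13] for matroids. We abbreviate $X\cup\{x\}$ and $X\setminus\{x\}$ to $X+x$ and $X-x$, and put $[n]=\{1,\dots,n\}$.

An *independence system* on a non-empty finite set $V$ is a non-empty family $\mathcal I\subseteq 2^V$ closed under taking subsets. Sets outside $\mathcal I$ are *dependent*. Minimal dependent sets are *circuits*, and an element forming a circuit by itself is a *loop*. The *rank* $r(S)$ is the largest size of an independent subset of $S$. We identify a matroid with its family of independent sets.

We use two standard properties of matroids. The first is *elimination*: if $C\ne C'$ are circuits and $x\in C\cap C'$, then $(C\cup C')-x$ is dependent. This property characterizes matroids among independence systems. The second is *exchange*: if $y\in\mathrm{cl}(X+x)\setminus\mathrm{cl}(X)$, then $x\in\mathrm{cl}(X+y)$.

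A *partition matroid with capacities* is defined by constraints $|X\cap S|\le c_S$, where $S$ ranges over the classes of a partition of $V$. In [9] all capacities are one.

### 2.2 Covering circuits

A matroid $\mathcal M$ *covers* a circuit $C$ of $\mathcal I$ if $\mathcal I\subseteq\mathcal M$ and $C\notin\mathcal M$. Then $C$ is also a circuit of $\mathcal M$. Clearly $\mu(\mathcal I)\le k$ if and only if $k$ matroids suffice to cover all circuits of $\mathcal I$. Each circuit $C$ is covered by the matroid whose only circuit is $C$.

Distinct circuits $C,C'$ of $\mathcal I$ are *linked* if they meet and $(C\cup C')-x\notin\mathcal I$ for every $x\in C\cap C'$.

**Lemma 2.1.** *Two distinct circuits are covered by a common matroid if and only if they are disjoint or linked.*

*Proof.* Necessity follows from elimination. Conversely, partition $U=C\cup C'$ into $C\setminus C'$, $C'\setminus C$ and the singletons of $C\cap C'$. The complements in $U$ of these classes form an antichain. They satisfy elimination, since any two have union $U$ and each $x\in U$ is avoided by one of them. Hence they are the circuits of a matroid on $V$. They include $C$ and $C'$, and all of them are dependent in $\mathcal I$. □

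## 3 Uniform partitions and the characterization theorem

Call $S\subseteq V$ *uniform* if all its subsets of size at most $r(S)$ are independent. A *uniform partition* is a partition $\mathcal P$ of $V$ into uniform sets. It defines the partition matroid with capacities
$$\mathcal I(\mathcal P)=\{X\subseteq V : |X\cap S|\le r(S)\text{ for all }S\in\mathcal P\}.$$
This matroid contains $\mathcal I$. It covers exactly the circuits that lie inside a class of $\mathcal P$.

**Theorem 3.1.** *For an independence system $\mathcal I$ without loops, the following are equivalent.*

(1) **Condition U:** *the union of any two linked circuits is uniform.*

(2) *For every matroid $\mathcal M\supseteq\mathcal I$ there is a uniform partition $\mathcal P$ such that $\mathcal I(\mathcal P)$ covers every circuit covered by $\mathcal M$.*

(3) *For every matroid $\mathcal M\supseteq\mathcal I$, some partition matroid with capacities covers every circuit covered by $\mathcal M$.*

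*When these conditions hold, $\mu(\mathcal I)\le k$ if and only if there are $k$ uniform partitions such that every circuit lies in a class of one of them.*

Here are three families to which the theorem applies.

* **Clique complexes.** If $\{x,y\}$ and $\{x,z\}$ are linked, then $\{x,y,z\}$ is stable, so Condition U holds. A uniform set is stable or a clique, and a clique class can be split into singletons. Thus we recover [9, Theorem 3.3].
* **Systems whose circuits have size at least three and pairwise share at most one element.** No two circuits are linked, and $\mu$ is the chromatic index of the hypergraph of circuits, provided there is a circuit.
* **The $b$-matchings of a simple graph, with $b(v)\ge2$ for all $v$.** These are the edge sets with at most $b(v)$ edges at each vertex $v$. Circuits are stars, and two with the same center have a uniform union. If two with different centers share an edge, deleting it from their union leaves a $b$-matching. So they are not linked.

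The proof needs the following gluing lemma.

**Lemma 3.2.** *Assume Condition U, and let $t\ge2$. If $S$ and $S'$ are uniform of rank $t$ and $|S\cap S'|\ge t+1$, then $S\cup S'$ is uniform of rank $t$.*

*Proof.* We use induction on $|S\cup S'|$. We may assume that there are $a\in S\setminus S'$ and $b\in S'\setminus S$. Put $T=(S\cup S')-a-b$. By induction, $T+a$ and $T+b$ are uniform of rank $t$.

It remains to examine the subsets of size at most $t+1$ that contain both $a$ and $b$. Each lies in $C+a+b$ for some $(t+1)$-subset $C$ of $T$. Take distinct $x,y\in C$. The circuits $C-x+a$ and $C-y+b$ meet in $C-x-y\ne\emptyset$. Deleting a common element $z$ from their union leaves a superset of the circuit $C-z+a$. Hence they are linked, and $C+a+b$ is uniform. Its rank is $t$ because it contains the circuit $C$. □

*Proof of Theorem 3.1.* (1)⇒(2). Consider the hypergraph on $V$ whose edges are the circuits covered by $\mathcal M$, and let $\mathcal P$ be its partition into connected components. We show that each component with an edge is uniform.

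Two edges that meet are linked by Lemma 2.1. So their union is uniform, and they have equal size. Thus all edges of the component have the same size $t+1\ge2$.

If $t=1$, all elements of the component are parallel in the loopless matroid $\mathcal M$. Every pair of them is then dependent in $\mathcal I$, as required. This is the argument of [9].

If $t\ge2$, add the edges one at a time so that each new edge $C'$ meets an earlier edge $C$. Lemma 3.2, applied to the union of the earlier edges and to $C\cup C'$, shows that the union remains uniform.

(2)⇒(3) is immediate.

(3)⇒(1). Let $C,C'$ be linked. By Lemma 2.1 and (3), both are circuits of one partition matroid with capacities that contains $\mathcal I$. Since they meet, they lie in one class, say of capacity $t$. Therefore $|C|=|C'|=t+1$, and all $(t+1)$-subsets of $C\cup C'$ are dependent in $\mathcal I$. In particular, linked circuits always have equal size.

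Suppose that $C\cup C'$ contains a circuit $C''$ of size at most $t$. We may assume that $C''$ meets $C$. Since $|C\cup C''|\ge t+2$, these two circuits are linked, although their sizes differ. This contradiction shows that $C\cup C'$ is uniform.

For the last assertion, apply (2) to each matroid of a representation. Conversely, $k$ partitions as stated give $k$ matroids that cover all circuits. □

From now on, a system used as an input is given by its ground set and the list of its circuits.

**Corollary 3.3.** *For loopless systems satisfying Condition U, deciding whether $\mu(\mathcal I)\le k$ is in NP, even when $k$ is part of the input.*

*Proof.* We may assume that $k$ is less than the number of circuits. The $k$ partitions form a certificate. Indeed, $S$ is uniform exactly when it contains no circuit, or the circuits inside it have a common size $c$ and number $\binom{|S|}{c}$. This can be checked in polynomial time. □

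The same test shows that Condition U itself can be checked in polynomial time.

## 4 An extremal problem for independence systems

In this section $\mathcal I$ is arbitrary.

**Theorem 4.1.** *For every $n\ge1$, we have $\kappa(n)=\binom{n-1}{\lfloor (n-1)/2\rfloor}$.*

*Proof.* Denote the binomial coefficient by $N$. The lower bound is Imolay's [7], and we include a proof. Fix $v\in V$, and take as circuits the sets $A+v$ with $A\subseteq V-v$ and $|A|=\lfloor(n-1)/2\rfloor$. They all contain $v$, and $V-v$ is independent. So no two are disjoint or linked, and Lemma 2.1 shows that $N$ matroids are needed.

For the upper bound we use the fact that the subsets of an $(n-1)$-set can be partitioned into $N$ chains [3].

Suppose first that $V-v\in\mathcal I$ for some $v$. Then every circuit $C$ contains $v$, and the sets $C-v$ form an antichain. There are at most $N$ circuits, and we cover them separately.

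Suppose now that $V-x$ is dependent for every $x$. Fix $v$, and partition the subsets of $V-v$ into $N$ chains. Assign a circuit $C$ to the chain containing $C$ if $v\notin C$, and to the chain containing $V\setminus C$ otherwise. Each chain receives at most one circuit of each kind.

If a chain receives two circuits $C\not\ni v$ and $C'\ni v$, then $C$ and $V\setminus C'$ are comparable. Hence $C\cap C'=\emptyset$ or $C\cup C'=V$. By our assumption the two circuits are disjoint or linked, so one matroid covers both. Thus one matroid per chain suffices. □

## 5 Circuits of size three

For a fixed $k$ we consider the following problem.

> **Problem:** $k$-MATROID REPRESENTATION
> **Instance:** An independence system $\mathcal I$, given by its circuits
> **Question:** Is $\mu(\mathcal I)\le k$?

For $k=1$ it suffices to test elimination, which takes polynomial time.

**Theorem 5.1.** *For every fixed $k\ge2$, $k$-MATROID REPRESENTATION is NEXP-complete under polynomial-time many-one reductions, even if every circuit has size two or three.*

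The reduction passes from Boolean formulas to noncommutative polynomial relations, then to closure rules, and finally to independence systems. We present the three steps in reverse order.

Encoding algebra by matroids goes back to von Staudt. Kühne, Pendavingh & Yashfe [11] use this idea, together with Weyl algebras, to study representability over division rings. Our matroids need not be representable, so we must extract the algebra from the matroid axioms alone. Packing exponentially many conditions into a polynomial is in the spirit of Babai, Fortnow & Lund [2].

### 5.1 From closure rules to independence systems

A *rule system* consists of a non-empty finite set $E$, a subset $B$, and a list of *rules* $X\to e$ with $X\subseteq E$ and $e\in E$. A matroid on $E$ *obeys* the system if $B$ is independent and $e\in\mathrm{cl}(X)$ for every rule. Rules with $e\in X$ are discarded.

**Lemma 5.2.** *Fix $k\ge2$. From a rule system one can construct in polynomial time an independence system $\mathcal I$, with circuits of size two and three, such that:*

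(a) *if the rule system is obeyed by a matroid representable over a division ring of characteristic zero, then $\mu(\mathcal I)\le k$;*

(b) *if $\mu(\mathcal I)\le k$, then some matroid obeys the rule system.*

*Proof.* **Construction.** Take new elements $p,q$ and $H=\{h_e:e\in E\}$. Put
$$L=E\cup H\cup\{p,q\},\qquad G=B\cup H.$$
Take further new elements $T=\{g^*:g\in G\}$. Form the following implications:
$$X\cup\{h_f:f\in X+e\}\cup\{p,q\}\to e\quad\text{for each rule }X\to e,$$
$$\{g,p,q\}\to g^*\quad\text{for each }g\in G.$$
Each has an odd number $\nu\ge3$ of premises $l_1,\dots,l_\nu\in L$ and one conclusion $c$.

For each implication, draw a cycle through a common vertex $o$, with the cycles otherwise disjoint. Starting at $o$, label its edges
$$l_1,\dots,l_\nu,\ c,\ l_1,\dots,l_\nu,\ l_1,\dots,l_\nu .$$
The resulting graph $\Gamma$ is connected and bipartite. Call its sides $W_1\ni o$ and $W_2$.

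The ground set of $\mathcal I$ consists of $W_1,W_2,L,T$ and new elements $a_{ij}$ for $i\in\{1,2\}$ and $2\le j\le k$. Its circuits are:

* all pairs inside $L$, and all pairs inside each set $W_i+a_{ij}$;
* the *triples* consisting of the two ends of an edge of $\Gamma$ and its label.

**Proof of (b).** Suppose that $k$ matroids cover all circuits. Fix $u\in W_i$. The $k-1$ circuits $\{u,a_{ij}\}$ meet each other and every triple through $u$, but are linked neither to each other nor to those triples. By Lemma 2.1 they occupy $k-1$ different matroids, none of which covers a triple through $u$. So the remaining matroid covers all triples through $u$. Since $\Gamma$ is connected, one matroid $\mathcal M$ covers all triples.

Walk around a cycle from $o$ in both directions, stopping at the conclusion edge. This shows that its vertices and its conclusion lie in the $\mathcal M$-closure of $o$ and its premises.

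Choose $v\in W_2$, not adjacent to $o$, on a cycle whose conclusion is in $T$. Then $T\cup\{o,v,p\}$ belongs to $\mathcal I$, and hence to $\mathcal M$. It has $|G|+3$ elements and lies in the closure of $G\cup\{o,p,q\}$. Therefore $G\cup\{o,p,q\}$ is independent in $\mathcal M$. Contracting $H\cup\{o,p,q\}$ and restricting to $E$ gives a matroid that obeys the rule system.

**Proof of (a).** Let vectors $\mathbf v_e$ represent the given matroid in a finite-dimensional left vector space over $D\supseteq\mathbb Q$. Enlarge this space to a space $U$ by adding independent vectors $\vec p,\vec q$ and $\vec h_e$ for $e\in E$. Put $\vec e=\mathbf v_e+\vec h_e+\vec p$. The vectors of $L$ are nonzero and pairwise non-parallel, and those of $G\cup\{p,q\}$ are independent.

We claim that some linear map $\pi:U\to D^2$ keeps the vectors of $L$ nonzero and pairwise non-parallel. Recall that finitely many proper affine subspaces cannot cover $\mathbb Q^d$. So, in fixed coordinates, some linear form with rational coefficients is nonzero on all these vectors. Their multiples on which this form equals $1$ are distinct, and a second such form separates them. The two forms define $\pi$.

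Let $\vec g^{\,*}$ be the unique vector of $\vec g+D\vec p+D\vec q$ in $\ker\pi$. The vectors of $T$ are then independent. In every implication we can now write $\vec c=\sum_j\lambda_j\vec l_j$ with $\lambda_j\in D$.

Give the conclusion edge of each cycle the coefficient $1$. Give its three edges labelled $l_j$ the coefficients
$$\gamma_j,\qquad\gamma_j',\qquad-\lambda_j-\gamma_j-\gamma_j',$$
where the $\gamma$'s are rational parameters, separate for each cycle. Assign points $P_u\in U$ to the vertices by starting at $P_o=0$ and adding, along each edge, its coefficient times its label vector. Every cycle closes up. We choose the parameters so that:

(i) all coefficients are nonzero;

(ii) $\pi(P_u-P_v)\notin D\pi(\vec l\,)$ for all non-adjacent $u\in W_1$, $v\in W_2$ and all $l\in L$.

Each requirement fails on an affine subspace of the rational parameter space, possibly empty. It suffices to show that these subspaces are proper, which is clear for (i).

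For (ii), suppose first that $u,v$ lie on a common cycle, and cut it at $u$ and $v$. Both arcs have length at least three. Otherwise $u\ne o$, and we cut the cycle of $u$ at $u$ and $o$. Both arcs then have length at least two, and $P_v$ does not depend on the parameters of this cycle. In either case each arc has at least two premise edges; in the second case, take the two edges nearest to $o$.

The premise labels repeat cyclically with period $\nu$. So one arc carries all $\nu$ of them, and the other carries at least two. Hence some premise $l'\ne l$ occurs on both arcs. Varying a suitable parameter of $l'$ moves $\pi(P_u-P_v)$ in the direction $\pi(\vec l\,')\notin D\pi(\vec l\,)$. Thus the subspace is proper.

Let $\mathcal M_1$ be the matroid in which a vertex $u$ is represented by $(P_u,1)\in U\oplus D$, an element $l\in L\cup T$ is represented by $(\vec l,0)$, and the $a_{ij}$ are coloops. For $j\ge2$, let $\mathcal M_j$ be the partition matroid with unit capacities whose non-singleton classes are $L$, $W_1+a_{1j}$ and $W_2+a_{2j}$. Each circuit of $\mathcal I$ is dependent in one of these matroids, and $\mathcal I\subseteq\mathcal M_j$ for $j\ge2$.

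It remains to show that each $Y\in\mathcal I$ belongs to $\mathcal M_1$. We may ignore the $a_{ij}$. The set $Y$ has at most one element in each of $W_1,W_2,L$. If it contains both ends $u,v$ of an edge labelled $g^*$, then $g^*\notin Y$. In that case replace $Y$ by $Y-v+g^*\in\mathcal I$, which has the same size and span.

Now the images of the vectors of $Y\setminus T$ under $\pi\oplus\mathrm{id}$ are independent. This is clear if $Y$ has at most one vertex, and it follows from (ii) if $Y$ has two non-adjacent vertices. For two adjacent vertices it follows from (i), because the label of their edge lies in $L\setminus Y$. The vectors of $T$ are independent and lie in the kernel of $\pi\oplus\mathrm{id}$. Hence $Y\in\mathcal M_1$. □

### 5.2 From polynomial relations to closure rules

Let $\mathbb Z\langle\Sigma\rangle$ be the ring of integer polynomials in a finite set $\Sigma$ of noncommuting letters. The *size* of $f=\sum_w f_ww$ is $\sum_w|f_w|(|w|+1)$. A set $Z$ of polynomials of size at most $s$ is *$s$-prime* if $0\in Z$, $1\notin Z$, and the following hold.

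* If $f,g\in Z$ and $f+g$ has size at most $s$, then $f+g\in Z$.
* If $f$, $g$ and $fg$ have size at most $s$, then $fg\in Z$ if and only if $f\in Z$ or $g\in Z$.

**Lemma 5.3.** *Let $R\subseteq\mathbb Z\langle\Sigma\rangle$ consist of polynomials of size at most $40$, and let $s\ge40$. In time polynomial in $|\Sigma|+|R|+s$ one can construct a rule system such that:*

(a) *if $R$ has a common zero in a division ring $D$, then a matroid representable over $D$ obeys the system;*

(b) *if some matroid obeys the system, then $R$ is contained in an $s$-prime set.*

*Proof.* **Construction.** A *term* is built from variables and the constant $0$, using the binary symbol $+$ and the unary symbols in $\Sigma\cup\{-\}$. Its *length* is its number of symbols.

A term in the single variable $\xi$ has a *value* in $\mathbb Z\langle\Sigma\rangle$: read $\xi$ as $1$ and each letter as left multiplication. Substituting $t'$ for $\xi$ in $t$ gives a term $t[t']$ whose value is the product of the values. For each $f$ of size at most $s$, let $\hat f$ be a term of value $f$ obtained by writing out $f$ as a sum of terms $\pm w\xi$, with $\hat0=0$. For $f\ne0$ its length is at most three times the size of $f$.

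Consider the following *identities*, where $\sigma\in\Sigma$, $\theta\in\Sigma\cup\{-\}$ and $f\in R$:
$$(\xi+\eta)+\zeta=\xi+(\eta+\zeta),\quad \xi+\eta=\eta+\xi,\quad \xi+0=\xi,\quad \xi+(-\xi)=0,$$
$$-(-\xi)=\xi,\quad\sigma(-\xi)=-(\sigma\xi),\quad\theta(\xi+\eta)=\theta\xi+\theta\eta,\quad\theta0=0,\quad\hat f=0.$$

Put $a=9s^2$, $b=a^2+2a$ and $N=3(b+1)$. Let $E$ be the set of formal equations $[x_i=\varphi]$, where $\varphi$ is one of $0$, $x_j$, $\theta x_j$, $x_j+x_l$, and all indices lie in $[N]$. Write $0_i$ for $[x_i=0]$, and put $B=\{0_1,\dots,0_N\}$.

A *layout* of some terms is a map $\rho$ from their subterms, together with $\xi$, to $[N]$. Each subterm other than a variable has a *defining equation*. For example, that of $t+t'$ is $[x_{\rho(t+t')}=x_{\rho(t)}+x_{\rho(t')}]$. Let $X_\rho$ be the set of defining equations. The rules are as follows.

(R1) For $e=[x_i=\varphi]$ and $O=\{0_j:x_j\text{ occurs in }\varphi\}$, the rules $O+0_i\to e$ and $O+e\to0_i$.

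(R2) The rules $\emptyset\to[x_i=x_i]$ and $\{[x_i=x_j]\}\to[x_j=x_i]$. Also, whenever $\varphi,\varphi'$ differ at most in their indices, the rule deriving $[x_i=x_{i'}]$ from $[x_i=\varphi]$, $[x_{i'}=\varphi']$ and the equations $[x_j=x_{j'}]$ for corresponding indices $j,j'$ of $\varphi,\varphi'$.

(R3) The rule $X_\rho\to[x_{\rho(t)}=x_{\rho(t')}]$ for each identity $t=t'$ and each layout $\rho$ of its two sides.

The identities have bounded length, so there are polynomially many rules.

**Proof of (a).** Interpret the letters by the common zero. Represent $[x_i=\varphi]$ by the linear form $x_i-\varphi$ on $D^N$, with coefficients on the left. In each rule, every solution of the premises solves the conclusion. So the conclusion is a left linear combination of the premises. The forms of $B$ are independent.

**Proof of (b).** Write $X\vdash e$ for $e\in\mathrm{cl}(X)$ in the given matroid. From now on, terms use only the variable $\xi$.

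*Claim 1. Let $d=[x_i=\varphi]$, where $x_i$ occurs in none of $\varphi$, $X$, $e$. If $X+d\vdash e$, then $X\vdash e$.*

By (R1), the flat $F=\mathrm{cl}(B-0_i)$ contains $X+e$. It does not contain $d$, since (R1) would then give $0_i\in F$. If $X\nvdash e$, exchange gives $d\in\mathrm{cl}(X+e)\subseteq F$, a contradiction.

Call a term $t$ of length at most $b$ *null* if $X_\rho\vdash0_{\rho(t)}$ for some injective layout $\rho$ of $t$.

*Claim 2. Let $\rho$ be an injective layout of some terms, and let $t$ be a subterm of length at most $b$. Then $t$ is null if and only if $X_\rho\vdash0_{\rho(t)}$.*

For the "if" part, use Claim 1 to delete the defining equations of the terms that are not subterms of $t$, longest first.

For the converse we may assume that $\rho$ is a layout of $t$ alone. Let $\rho'$ witness that $t$ is null, and suppose first that the two layouts have disjoint images. Put
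$$Y=X_\rho\cup X_{\rho'}\cup\{[x_{\rho'(\xi)}=x_{\rho(\xi)}]\}.$$
By (R2) and induction on subterms, $Y\vdash[x_{\rho(t)}=x_{\rho'(t)}]$. Hence $Y\vdash0_{\rho(t)}$ by (R1). Claim 1 lets us delete the equations of $X_{\rho'}$, longest term first, and then the linking equation. If the images intersect, pass through a third layout disjoint from both. One exists because $N=3(b+1)$.

*Claim 3. Two terms of length at most $a$ with the same value are both null or both non-null.*

Suppose that $t,t'$ have length at most $b$ and differ by applying one identity to a subterm. Take an injective layout $\rho$ of both. Rule (R3) at that subterm, followed by (R2), gives $X_\rho\vdash[x_{\rho(t)}=x_{\rho(t')}]$. By (R1), (R2) and Claim 2, $t$ is null if and only if $t'$ is.

Now start with a term of length at most $a$. Distribute its unary symbols over sums, delete those acting on $0$, and move minus signs to the front of each word, cancelling double signs. Then reorder and cancel summands. We reach a normal form that depends only on the value. Each intermediate term has at most $a$ leaves, with at most $a$ unary symbols above each leaf. Its length is therefore at most $b$, and the claim follows.

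Let $Z$ be the set of polynomials $f$ of size at most $s$ for which $\hat f$ is null. The term $0$ is null. The term $\xi$ is not, because $B$ contains no loop. So $0\in Z$ and $1\notin Z$. The first paragraph of the proof of Claim 3, applied to the identities $\hat f=0$, gives $R\subseteq Z$. If $\hat f$ and $\hat g$ are null, then so is $\hat f+\hat g$ by Claim 2 and (R1). Claim 3 now gives the condition on sums.

For products we may assume $f,g\ne0$, so that $\hat f$ and $\hat g$ both contain $\xi$. The term $\hat f[\hat g]$ has value $fg$ and length at most $a$. Let $\rho$ be an injective layout of it. Substitution of $\hat g$ is injective on terms, since $t[\hat g]=\hat g$ only for $t=\xi$. So $\rho'(t)=\rho(t[\hat g])$ is an injective layout of $\hat f$, and $X_{\rho'}\subseteq X_\rho$.

Put $d=0_{\rho(\hat g)}$ and $e=0_{\rho(\hat f[\hat g])}$. Claims 2 and 3 give
$$f\in Z\iff X_{\rho'}\vdash e,\qquad g\in Z\iff X_\rho\vdash d,\qquad fg\in Z\iff X_\rho\vdash e.$$
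By (R1), $X_{\rho'}+d\vdash e$. Hence $fg\in Z$ whenever $f\in Z$ or $g\in Z$. Conversely, suppose that $fg\in Z$ and $f\notin Z$. Exchange gives $X_{\rho'}+e\vdash d$. Thus $X_\rho\vdash d$, and $g\in Z$. □

### 5.3 From formulas to polynomial relations

We use *dependency quantified Boolean formulas* in the following form. An instance consists of an integer $m\ge1$, Boolean variables $y$ with sets $J_y\subseteq[m]$, and clauses of three distinct literals. Among the variables are $y_1,\dots,y_m$, with $J_{y_i}=\{i\}$. The instance is *true* if one can choose truth values $y(w)$ for all $w\in\{0,1\}^m$ so that:

* $y(w)$ depends only on the coordinates of $w$ in $J_y$;
* $y_i(w)$ is true exactly when $w_i=1$;
* every clause is satisfied at every $w$.

Deciding truth is NEXP-complete by Peterson, Reif & Azhar [14]. The usual conversion to clauses of three literals, using new variables with $J_y=[m]$, gives the form above; see also [12]. For a literal $\ell$ of $y$, put $J_\ell=J_y$.

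**Lemma 5.4.** *From such a formula one can construct in polynomial time a set $R$ of polynomials of size at most $40$, and an integer $s\ge40$ with $s=O(m)$, such that:*

(a) *if the formula is true, then $R$ has a common zero in a division ring of characteristic zero;*

(b) *if $R$ is contained in an $s$-prime set, then the formula is true.*

*Proof.* **Construction.** A *seed* is a literal, a clause, or an extra symbol $*$. We use letters $\tau_i,\bar\tau_i,\alpha_i,\delta_i$ for $i\in[m]$, a letter $u_\ell$ for each literal, and letters $z^{(0)},\dots,z^{(m)}$ for each seed $z$. Write $[f,g]=fg-gf$. The set $R$ consists of the differences of the two sides of the following relations.

(A) We have $\tau_i\bar\tau_i=\bar\tau_i\tau_i=1$. All the letters $\tau_j,\bar\tau_j$ commute with one another, and so do all the $u_\ell$. Each $\alpha_i$ and each $\delta_i$ commutes with all $\tau_j,\bar\tau_j,u_\ell$. If $i\notin J_\ell$, then $\tau_i$ commutes with $\ell^{(0)}$.

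(B) For each seed $z$ and each $i\in[m]$,
$$z^{(i)}=z^{(i-1)}+\alpha_i\tau_iz^{(i-1)}\bar\tau_i,\qquad[\delta_i,z^{(i)}]=\tau_iz^{(i-1)}\bar\tau_i.$$

(C) We have $*^{(0)}=1$, and $K^{(0)}=\ell_1^{(0)}\ell_2^{(0)}\ell_3^{(0)}$ for each clause $K=\ell_1\vee\ell_2\vee\ell_3$.

(D) For literals $\ell'\ne\ell$, variables $y$, and clauses $K$ as in (C),
$$[u_{\ell'},\ell^{(m)}]=0,\qquad[u_y,y^{(m)}]+[u_{\neg y},(\neg y)^{(m)}]=*^{(m)},$$
$$[u_{\ell_1},[u_{\ell_2},[u_{\ell_3},K^{(m)}]]]=0.$$

(E) For $i\in[m]$, we have $[u_{\neg y_i},(\neg y_i)^{(0)}]=0$ and $[u_{y_i},\tau_iy_i^{(0)}\bar\tau_i]=0$.

The largest polynomial is the triple commutator, of size $40$. For $w\in\{0,1\}^m$ put
$$f\langle w\rangle=\tau_m^{w_m}\cdots\tau_1^{w_1}\,f\,\bar\tau_1^{w_1}\cdots\bar\tau_m^{w_m},\qquad c_\ell(w)=[u_\ell,\ell^{(0)}\langle w\rangle].$$

**Proof of (a).** Take commuting indeterminates $\alpha_1,\dots,\alpha_m$ and $a_{\ell,v}$, where $\ell$ is a literal and $v\in\{0,1\}^{J_\ell}$. Let $A$ be the Weyl algebra over $\mathbb Q$ generated by them and the corresponding partial derivatives.

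Flipping the $i$-th coordinate of every index $v$ that has one defines an automorphism of $A$ fixing the $\alpha_j$. These $m$ automorphisms commute. Adjoin commuting invertible elements $\tau_i$ that induce them by conjugation. The resulting skew Laurent ring is a Noetherian domain, and so it has a division ring of fractions [6].

Put $\bar\tau_i=\tau_i^{-1}$, $\delta_i=\partial/\partial\alpha_i$ and $\ell^{(0)}=a_{\ell,0}$. Using the given truth values, put
$$u_\ell=\sum_{v:\ \ell\text{ is false at }v}\frac{\partial}{\partial a_{\ell,v}}.$$
Define the remaining letters by (C) and the first relation in (B).

Relations (A) hold. The second relation in (B) holds because $z^{(i-1)}$ does not involve $\alpha_i$. The element $c_\ell(w)$ equals $1$ if $\ell$ is false at $w$, and $0$ otherwise. This gives (E). Finally,
$$z^{(m)}=\sum_w\alpha_1^{w_1}\cdots\alpha_m^{w_m}\,z^{(0)}\langle w\rangle,$$
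so (D) can be checked coefficient by coefficient. Its first relation holds because different literals use different indeterminates. The other two become $c_y(w)+c_{\neg y}(w)=1$ and $c_{\ell_1}(w)c_{\ell_2}(w)c_{\ell_3}(w)=0$, which are true.

**Proof of (b).** Let $Z\supseteq R$ be $s$-prime, and write $f\equiv g$ for $f-g\in Z$. Every polynomial below is a signed sum of a bounded number of words of length $O(m)$. This includes the intermediate expressions when relations are applied one at a time, and their differences. We take $s$ to be a sufficiently large absolute constant times $m$. Then all the following manipulations of congruences are allowed by the definition of an $s$-prime set.

Each polynomial $\Phi$ from (D) is a signed sum of words $Uz^{(m)}U'$, where $z$ is a seed and $U,U'$ are words in the $u_\ell$. Let $\Phi_i(w)$ be obtained by replacing every $z^{(m)}$ with $z^{(i)}\langle w\rangle$. We claim that
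$$\Phi_i(w)\equiv0\quad\text{whenever }w_1=\dots=w_i=0.$$
For $i=m$ this is (D). Assume it for some $i\ge1$, take such a $w$, and let $w'$ be $w$ with its $i$-th coordinate changed to $1$. By (A) and (B),
$$[\delta_i,\Phi_i(w)]\equiv\Phi_{i-1}(w'),\qquad\Phi_i(w)\equiv\Phi_{i-1}(w)+\alpha_i\Phi_{i-1}(w').$$
The first congruence gives $\Phi_{i-1}(w')\equiv0$, and the second then gives $\Phi_{i-1}(w)\equiv0$. The claim follows by downward induction.

Take $i=0$. For every $w$, the first two relations in (D), together with (A) and (C), yield
$$[u_{\ell'},\ell^{(0)}\langle w\rangle]\equiv0\quad(\ell'\ne\ell),\qquad c_y(w)+c_{\neg y}(w)\equiv1.\tag{1}$$

For a clause $K=\ell_1\vee\ell_2\vee\ell_3$, put $A_j=\ell_j^{(0)}\langle w\rangle$. By (A) and (C), $K^{(0)}\langle w\rangle\equiv A_1A_2A_3$. Expand the triple commutator, and use (A) and (1) to move each $u_{\ell_j}$ next to $A_j$. We obtain
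$$c_{\ell_1}(w)c_{\ell_2}(w)c_{\ell_3}(w)\equiv0.$$
Hence one of the three factors is in $Z$.

Declare $y(w)$ true exactly when $c_y(w)\in Z$. By (A), this depends only on the coordinates in $J_y$. If $c_{\neg y}(w)\in Z$, then $y(w)$ is false, by (1) and $1\notin Z$. Thus every literal $\ell$ with $c_\ell(w)\in Z$ is true at $w$. It follows that all clauses are satisfied. By (E), $y_i(w)$ is true exactly when $w_i=1$. □

### 5.4 Proof of the theorem

*Proof of Theorem 5.1.* For membership in NEXP, guess the $k$ matroids as lists of subsets of $V$. Then check the matroid axioms and the intersection.

For hardness, apply Lemmas 5.4, 5.3 and 5.2 in turn to a formula. This produces in polynomial time a system $\mathcal I$ with circuits of size two and three. If the formula is true, parts (a) give $\mu(\mathcal I)\le k$. If $\mu(\mathcal I)\le k$, parts (b) show that the formula is true. □

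**Corollary 5.5.** *For every fixed $k\ge2$, $k$-MATROID REPRESENTATION restricted to circuits of size at most three belongs to neither NP nor coNP.*

*Proof.* Membership in NP would give $\mathrm{NP}=\mathrm{NEXP}$, contrary to the nondeterministic time hierarchy theorem [15]. Membership in coNP would give $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$. Then $\mathrm{NP}=\mathrm{coNP}$, and the same contradiction follows. □

## 6 Concluding remarks

The partition characterization of [9] extends to loopless systems satisfying Condition U (Theorem 3.1), but no characterization by polynomial-time checkable certificates covers all systems with circuits of size at most three (Corollary 5.5). Condition U is exactly what is needed to replace each matroid by a partition matroid with capacities. We do not claim that it is necessary for such matroids to attain $\mu(\mathcal I)$.

Two questions remain. Our hard instances mix circuits of sizes two and three, and we do not know the complexity for two matroids when every circuit has size exactly three. It would also be interesting to find the maximum of $\mu$ on $n$ elements when circuits have size at most $r\le n/2$. The construction in Section 4, with $|A|=r-1$, gives the lower bound $\binom{n-1}{r-1}$, which for $r=2$ is the value $n-1$ of [9].

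## References

[1] R. Aharoni, E. Berger, H. Guo and D. Kotlar: Coloring, list coloring, and fractional coloring in intersections of matroids. arXiv:2407.08789.

[2] L. Babai, L. Fortnow and C. Lund: Non-deterministic exponential time has two-prover interactive protocols. Computational Complexity **1** (1991) 3–40.

[3] N.G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk: On the set of divisors of a number. Nieuw Archief voor Wiskunde (2) **23** (1951) 191–193.

[4] L. Esperet, J. Gimbel and A. King: Covering line graphs with equivalence relations. Discrete Applied Mathematics **158** (2010) 1902–1907.

[5] S.P. Fekete, R.T. Firla and B. Spille: Characterizing matchings as the intersection of matroids. Mathematical Methods of Operations Research **58** (2003) 319–329.

[6] K.R. Goodearl and R.B. Warfield, Jr.: An Introduction to Noncommutative Noetherian Rings (2nd Edition). Cambridge University Press, 2004.

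[7] A. Imolay: M.Sc. thesis, Theorem 6.7, as quoted in [1].

[8] T.A. Jenkyns: The efficacy of the "greedy" algorithm. Proceedings of the 7th Southeastern Conference on Combinatorics, Graph Theory, and Computing, 1976, pp. 341–350.

[9] K. Kashiwabara, Y. Okamoto and T. Uno: Matroid representation of clique complexes. Discrete Applied Mathematics **155** (2007) 1910–1929.

[10] B. Korte and D. Hausmann: An analysis of the greedy heuristic for independence systems. Annals of Discrete Mathematics **2** (1978) 65–74.

[11] L. Kühne, R. Pendavingh and G. Yashfe: Von Staudt constructions for skew-linear and multilinear matroids. arXiv:2012.07361.

[12] P. Lohmann and H. Vollmer: Complexity results for modal dependence logic. arXiv:1104.0607.

[13] J. Oxley: Matroid Theory. Oxford University Press, 1992.

[14] G. Peterson, J. Reif and S. Azhar: Lower bounds for multiplayer noncooperative games of incomplete information. Computers & Mathematics with Applications **41** (2001) 957–992.

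[15] J.I. Seiferas, M.J. Fischer and A.R. Meyer: Separating nondeterministic time complexity classes. Journal of the ACM **25** (1978) 146–167.
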